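\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ON}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}

\title{Limits of State Transformations for Implicit Neural Networks:\\
A Doubling Threshold for Mixed Monotone Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixed monotone contractive approach of Jafarpour, Abate, Davydov, Bullo and Coogan encloses the states of an implicit neural network in a box, provided that the weight matrix has $\ell_\infty$-matrix measure less than one. Its authors proposed state transformations as a way to tighten this box.

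This paper determines how many coordinates such a transformation needs. We study ReLU networks with $n$ neurons and a Gaussian weight matrix whose absolute row sums are close to $\kappa$. The transformation may depend arbitrarily on the weights. On the input box that we consider, perturbations are amplified by a factor $1+\kappa+o(1)$, while the untransformed box certifies $1/(1-\kappa)+o(1)$ when $\kappa<1$. First, we prove that no change of basis improves this certificate by more than $o(1)$. Second, we show that $2n$ linear coordinates give an asymptotically exact certificate, whereas $(2-\eps)n$ coordinates leave a constant gap for every $\kappa>0$ and lose a factor $\Omega(\sqrt n)$ when $\kappa$ is a large constant. Finally, for $1\ll\kappa\ll n^{1/4}$, we prove that the least dimension of a smooth transformation, linear or not, that makes the network $\ell_\infty$-contracting is $(2-o(1))n$.
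\end{abstract}

\section{Introduction}

The hidden state of an implicit neural network solves a fixed-point equation \cite{BKK,EG}. To certify robustness, one must enclose the solutions that arise as the input ranges over a box. Jafarpour, Abate, Davydov, Bullo and Coogan \cite{JADBC} do so with an embedded network, whose fixed point is a box containing all these solutions. Their theorem assumes that a weighted $\ell_\infty$-matrix measure of the weight matrix is less than one.

Both the assumption and the box depend on the coordinates. Accordingly, \cite{JADBC} closes with two questions: whether state transformations can sharpen the bounds, and whether the approach extends to other models, such as monotone operator networks \cite{WK}. There is reason to expect large gains. A change of basis has as many free parameters as the weight matrix, and passing to a real eigenbasis reduces the $\ell_\infty$-norm of a Gaussian matrix by a factor of order $\sqrt n$.

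We show that, for Gaussian weights, this freedom does not improve the certified radius. Redundant coordinates do improve it, and there is a sharp threshold when their total number reaches twice the number of neurons.

\subsection*{Related works}

\paragraph{Certificates for implicit networks.}
The matrix measure condition comes from \cite{JDPB}. Certified training based on the embedded network is developed in \cite{JDABC}, and interval bound propagation for equilibrium models in \cite{WeiK}. These works use the original coordinates, up to diagonal scaling. Sharp conditions for contraction in Euclidean norms are given in \cite{GPKB}.

\paragraph{State transformations.}
Abate and Coogan \cite{AC21} apply mixed monotonicity after a change of basis and give examples where this reduces conservatism. Redundant coordinates are used in \cite{SS,HC,GHC}. We know of no published lower bound that holds for all transformations of a given size in this setting.

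\paragraph{Complexity of invariant polytopes.}
Ahmadi and Jungers \cite{AJ} show that stable switched systems in the plane can require polytopic Lyapunov functions with arbitrarily many facets; see \cite{Har} for a recent quantitative planar bound. These bounds grow as the stability margin vanishes. In our setting, the Jacobians of the dynamics are within $O(n^{-1/2})$ of $-I$ in spectral norm for fixed $\kappa$, and the obstruction comes from the dimension.

\paragraph{Random matrices and normed spaces.}
Testing a random object against a net of operators goes back to Gluskin \cite{Gl81} and Szarek \cite{Sz}. We also borrow Maurey's random sparsification \cite{Pi}, Gluskin's use of \v{S}id\'ak's inequality \cite{Gl89}, and Lozanovskii's scaling \cite{Lo}.

\subsection*{Contributions}

Our first main result, Theorem~\ref{thm:acc}, concerns accuracy. For a Gaussian network whose output is its state, it shows that (i) the radius of the box in \cite{JADBC} is asymptotically optimal among all changes of basis and all decomposition functions, including its leading constant, and (ii) $(2-o(1))n$ coordinates are necessary, and $2n$ are sufficient, for an asymptotically exact certificate. Our second main result, Theorem~\ref{thm:con}, concerns the contraction hypothesis. With $(2-\eps)n$ coordinates, even nonlinear ones, the admissible scale of the weights grows by at most a constant factor. With $2n$ coordinates, it grows by a factor of order at least $n^{1/4}$.

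The upper bounds are elementary, and our contribution is the lower bounds. The main observation is that a useful transformation must have rows of bounded $\ell_1$-norm. It can then be described approximately by far fewer than $n^2$ bits, which is too few to adapt to the weights. The approximation error cannot simply be ignored, since small redundant rows can store rows of the weight matrix. Lemma~\ref{lem:core} shows that each redundant row removes at most one dimension from the space on which the weights still look random.

\section{Mathematical preliminaries}

\paragraph{Vectors and matrices.}
For a matrix $X$, we write $\|X\|_2$ and $\|X\|_\infty$ for the induced norms, $\|X\|_F$ for the Frobenius norm, $|X|$ for the entrywise absolute value, and $|X|_1=\sum_{ij}|X_{ij}|$. The submatrix with rows $\cJ$ and columns $\cI$ is $X_{\cJ\cI}$. All projectors are orthogonal. The radius $\rad(S)$ of a set is half its $\ell_\infty$-diameter.

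\paragraph{Polyhedral norms and matrix measures.}
A matrix $H\in\R^{M\times n}$ of rank $n$ defines the norm $\|x\|_H=\|Hx\|_\infty$, with induced norm $\|X\|_H$. For any matrices $X,T$ with the same number of columns, the Hahn--Banach theorem, applied to each row of $X$, gives
\begin{equation}\label{eq:HB}
\|Xx\|_\infty\le\lambda\|Tx\|_\infty\ \text{ for all }x
\quad\Longrightarrow\quad X=YT\ \text{ for some $Y$ with }\|Y\|_\infty\le\lambda .
\end{equation}
For $\eta\in\R^n_{>0}$, let $\mu_{\infty,[\eta]^{-1}}(A)=\max_i\big(A_{ii}+\sum_{j\ne i}|A_{ij}|\eta_j/\eta_i\big)$.

\paragraph{Gaussian inequalities.}
Let $g$ be a standard Gaussian vector in $\R^d$, let $f$ be $L$-Lipschitz in the Euclidean norm, and let $t>0$. We use
\begin{gather}
\Pr\big(f(g)\le\E f(g)-t\big)\le e^{-t^2/(2L^2)},\qquad
\Pr\big(\|g\|_2^2\le d/2\big)\le e^{-d/16},\label{eq:conc}\\
\Pr\big(\|Tg\|_\infty\le t\big)\ge\exp\big(-2\|T\|_F^2/t^2\big).\label{eq:sidak}
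\end{gather}
For \eqref{eq:conc}, see \cite{BLM}. By \v{S}id\'ak's inequality \cite{Si}, the probability in \eqref{eq:sidak} is at least $\prod_i\Pr(|(Tg)_i|\le t)$. It therefore suffices that $\Pr(|g_1|\le s)\ge e^{-2/s^2}$. For $s\ge\sqrt2$ this follows from Chebyshev's inequality. For $s\le\sqrt2$ it follows from $\Pr(|g_1|\le s)\ge s/2\ge s^2/(2e)\ge e^{-2/s^2}$.

Throughout, $G$ is an $n\times n$ matrix with independent standard Gaussian entries, and $n$ is large. ``With high probability'' means with probability tending to one as $n\to\infty$. By standard estimates, with high probability, for all $k,l$,
\begin{equation}\label{eq:typ}
\|G\|_2\le3\sqrt n,\qquad n^{-3}\le|G_{kl}|\le\log n,\qquad
\Big|\frac{\sqrt{\pi/2}}{n}\sum_j|G_{kj}|-1\Big|\le n^{-1/3}.
\end{equation}

\section{Implicit neural networks}

Consider the network
\begin{equation}\label{eq:inn}
x=\Phi(Ax+Bu+b)=:\ON(x,u),\qquad y=Cx+c,
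\end{equation}
where $x\in\R^n$ and $\Phi$ acts coordinatewise with slopes in $[0,1]$. Its fixed points are the equilibria of
\begin{equation}\label{eq:flow}
\dot x=-x+\ON(x,u).
\end{equation}
Given an input box $U$, let $\cX$ be the set of fixed points for $u\in U$. Write $A=\lceil A\rceil+\lfloor A\rfloor$, where $\lfloor A\rfloor$ collects the negative off-diagonal entries. For $B=I$ and $U=[\underline u,\overline u]$, the embedded network of \cite{JADBC} is
\begin{equation}\label{eq:emb}
\underline x=\Phi(\lceil A\rceil\underline x+\lfloor A\rfloor\overline x+\underline u+b),\qquad
\overline x=\Phi(\lceil A\rceil\overline x+\lfloor A\rfloor\underline x+\overline u+b).
\end{equation}
If $\mu_{\infty,[\eta]^{-1}}(A)<1$ for some $\eta$, then \eqref{eq:emb} has a unique solution and $\cX\subseteq[\underline x,\overline x]$ \cite[Theorem~1]{JADBC}.

\paragraph{State transformations and certificates.}
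A \emph{certificate with $M$ rows} is a nonempty polytope
\[
\cP=\{x:\underline z\le Hx\le\overline z\},\qquad H\in\R^{M\times n}\text{ of rank }n,
\]
that is forward invariant under \eqref{eq:flow} for every constant $u\in U$. It is then invariant under piecewise constant inputs as well. If $\|A\|_2<1$, then each trajectory with constant input converges to the fixed point, so every certificate contains $\cX$.

This definition does not depend on a choice of decomposition function. At an equilibrium of any mixed monotone embedding, the vector field points inward, or is tangent, on each face of the corresponding box, so the box is invariant \cite{AC20}. Hence \eqref{eq:emb} produces a certificate with $H=I$. An equilibrium of an embedding formed after a change of basis \cite{AC21} produces one with $M=n$. An equilibrium of a lifted embedding \cite{HC,GHC} produces one with $M>n$. A polytope that is mapped into itself by an averaged iteration $x\mapsto(1-\alpha)x+\alpha\ON(x,u)$ with $\alpha\in(0,1]$, for every $u\in U$, is also a certificate, by Nagumo's theorem \cite{Bl}.

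Our upper bounds come from tracking $Ax$ together with $x$. This is a version of a classical device for linear systems \cite{GT,RKKM}.

\begin{lemma}[Doubling the state]\label{lem:double}
Suppose that $q:=\sqrt n\|A\|_2^2\in(0,1)$. Then
\begin{enumerate}
\item for $H=\left[\begin{smallmatrix}I\\ A/\sqrt q\end{smallmatrix}\right]$, the map $\ON(\cdot,u)$ is a $\sqrt q$-contraction in $\|\cdot\|_H$;
\item the input box $\|u-u_0\|_\infty\le\delta$ has a certificate with $2n$ rows and radius at most $\frac{1+\|A\|_\infty}{1-q}\|B\|_\infty\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ON(x,u)-\ON(x',u')=\Theta(A(x-x')+B(u-u'))$ for a diagonal $\Theta$ with entries in $[0,1]$, and $\|A\Theta A\|_\infty\le q$.

Regarding part (i), if $\|v\|_H\le1$, then $\|\Theta Av\|_\infty\le\sqrt q$ and $\|A\Theta Av\|_\infty/\sqrt q\le\sqrt q$.

Regarding part (ii), let $x_0$ be the fixed point for $u_0$, let $d=\|B\|_\infty\delta$, and let $\rho=(1+\|A\|_\infty)/(1-q)$. Since $q\rho+\|A\|_\infty=\rho-1$, each map $\ON(\cdot,u)$ preserves the polytope
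\[
\{x:\|x-x_0\|_\infty\le\rho d,\ \|A(x-x_0)\|_\infty\le(\rho-1)d\}.\qedhere
\]
\end{proof}

\section{Gaussian matrices in transformed coordinates}

In both lemmas of this section, the transformation may be chosen after $G$ is known.

\paragraph{Changes of basis.}
The entrywise norm $|G|_1$ is close to $\sqrt{2/\pi}\,n^2$. A change of basis with bounded $\ell_\infty$ condition number cannot lower its leading term.

\begin{lemma}[Square transformations]\label{lem:square}
Fix $L\ge1$. With high probability, every invertible $H$ with $\|H\|_\infty\le L$ and $\|H^{-1}\|_\infty\le L$ satisfies
\[
|HGH^{-1}|_1\ge\big(\sqrt{2/\pi}-o(1)\big)n^2,
\]
where the term $o(1)$ depends only on $L$ and $n$.
\end{lemma}

\begin{proof}
Put $\ell=\log n$. Let $\mathcal N$ be the set of pairs $(\tilde H,\tilde D)$ of $n\times n$ matrices with entries in $\ell^{-2}\mathbb Z$ and $|\tilde H|_1+|\tilde D|_1\le8Ln$. Then
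\[
|\mathcal N|\le(4n^2+1)^{8Ln\ell^2}=e^{O(n\ell^3)}.
\]

\emph{Step 1: a bound on the net.}
Fix a pair in $\mathcal N$. Call $k$ \emph{light} if column $k$ of $\tilde H$ and row $k$ of $\tilde D$ both have $\ell_1$-norm at most $\ell$. At most $8Ln/\ell$ indices are not light. Let $\Pi$ project onto the light coordinates, and condition on all entries of $G$ outside the block of light rows and light columns.

As a function of that block, $|\tilde HG\tilde D|_1$ is $\ell^2n$-Lipschitz. Let $\tilde h_i$ be the rows of $\tilde H$ and $\tilde d_j$ the columns of $\tilde D$. Entry $(i,j)$ of $\tilde HG\tilde D$ is a constant plus a centered Gaussian with standard deviation $\|\Pi\tilde h_i\|_2\|\Pi\tilde d_j\|_2$. Adding a constant cannot decrease the expected absolute value of a centered Gaussian. Thus, by Cauchy--Schwarz, the conditional mean of $|\tilde HG\tilde D|_1$ is at least
\[
\sqrt{2/\pi}\sum_i\|\Pi\tilde h_i\|_2\sum_j\|\Pi\tilde d_j\|_2
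\ge\sqrt{2/\pi}\Big(\sum_i|(\tilde H\Pi\tilde D)_{ii}|^{1/2}\Big)^2 .
\]
By \eqref{eq:conc}, except with probability $e^{-n^2/(2\ell^6)}$,
\begin{equation}\label{eq:net}
|\tilde HG\tilde D|_1\ge\sqrt{2/\pi}\Big(\sum_i|(\tilde H\Pi\tilde D)_{ii}|^{1/2}\Big)^2-\frac{n^2}{\ell}.
\end{equation}
With high probability, \eqref{eq:net} holds on all of $\mathcal N$ and \eqref{eq:typ} holds. Fix such a $G$.

\emph{Step 2: random rounding.}
Given $H$, obtain $D$ from $H^{-1}$ by setting to zero every column of $\ell_1$-norm greater than $\ell$. Then $|HGH^{-1}|_1\ge|HGD|_1$, and Schur's test gives $\|D\|_2^2\le L\ell$. The matrix $HD$ is diagonal, and all but at most $Ln/\ell$ of its diagonal entries equal one.

Round each entry $v$ of $H$ and $D$, independently and without bias, to an adjacent multiple of $\ell^{-2}$. The rounded entry has mean absolute value $|v|$ and variance at most $|v|/\ell^2$. The rounded matrices $\tilde H,\tilde D$ therefore satisfy
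\[
\E\big(|\tilde H|_1+|\tilde D|_1\big)\le2Ln,\qquad
\E\big(\|\tilde H-H\|_F^2+\|\tilde D-D\|_F^2\big)\le2Ln/\ell^2 .
\]
Each row of $G\tilde D$ has expected squared Euclidean norm at most $9n(L\ell+L/\ell^2)$, and $\|HG\|_F^2\le9L^2n^2$. Hence
\begin{align*}
\E\|\tilde HG\tilde D-HGD\|_F^2
&=\E\|(\tilde H-H)G\tilde D\|_F^2+\E\|HG(\tilde D-D)\|_F^2\\
&\le\frac{Ln}{\ell^2}\,9n\Big(L\ell+\frac L{\ell^2}\Big)+\frac L{\ell^2}\,9L^2n^2=O(n^2/\ell).
\end{align*}
Some rounding satisfies all three bounds up to a factor of four. It belongs to $\mathcal N$, and $|\tilde HG\tilde D-HGD|_1=o(n^2)$.

\emph{Step 3: the diagonal.}
For this rounding, $\|\tilde H-H\|_F=o(\sqrt n)$ and
\[
\|\Pi\tilde D-D\|_F\le\|\tilde D-D\|_F+L\sqrt{8Ln/\ell}=o(\sqrt n).
\]
Also $\|H\|_F,\|D\|_F\le L\sqrt n$. The inequality $\sum_i|(XY)_{ii}|\le\|X\|_F\|Y\|_F$ gives $\sum_i|(\tilde H\Pi\tilde D-HD)_{ii}|=o(n)$, and so $\sum_i|(\tilde H\Pi\tilde D)_{ii}-1|=o(n)$. Since $|v|^{1/2}\ge1-|v-1|$, the sum in \eqref{eq:net} is at least $n-o(n)$. This proves the lemma.
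\end{proof}

\paragraph{Redundant coordinates.}
The next lemma is the source of the threshold $2n$. The first condition in \eqref{eq:hyp} says that $T$ is not too small. The second bounds the gain of $G$ in the coordinates $Tx$.

\begin{lemma}[Fewer than $2n$ rows]\label{lem:core}
For every $\eps\in(0,1]$ there is $c_\eps\in(0,1]$ such that the following holds with high probability, where $m=\lfloor\eps n/5\rfloor$. Let $\cI,\cJ\subseteq\{1,\dots,n\}$ satisfy $|\cI|\ge n-m$ and $|\cJ|\ge m$. Let $T$ have $M\le(2-\eps)n$ rows, columns indexed by $\cI$, and $\|T\|_\infty\le1$. If $\Lambda>0$ and
\begin{equation}\label{eq:hyp}
\|G_{\cJ\cI}x\|_1\le n\Lambda\|Tx\|_\infty,\qquad
\|TG_{\cI\cI}x\|_\infty\le\Lambda\|Tx\|_\infty\qquad\text{for all }x\in\R^{\cI},
\end{equation}
then $\Lambda\ge c_\eps n$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\eps$. By repeating rows, assume that $M=\lfloor(2-\eps)n\rfloor$. Put $n'=|\cI|$. By \eqref{eq:HB},
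\begin{equation}\label{eq:Z}
TG_{\cI\cI}=\Lambda ZT,\qquad\|Z\|_\infty\le1 .
\end{equation}

\emph{Step 1: rounding.}
Let $k=\lceil\theta n\rceil$, where $\theta\in(0,1)$ is a small constant. Round the entries of $T$ and $Z$ toward zero to multiples of $1/k$, obtaining $\tilde T$ and $\tilde Z$, and put $E=T-\tilde T$. Each row of either error has $\ell_1$-norm at most one and $\ell_\infty$-norm at most $1/k$. Therefore
\[
\|E\|_F,\ \|Z-\tilde Z\|_F\le\sqrt{M/k}\le\tau:=\sqrt{2/\theta}.
\]
A rounded row has at most $2^k\binom{2n+k}{k}\le(6en/k)^k$ possible values. So there are at most $4^n(6en/k)^{4nk}$ tuples $(\cI,\cJ,\tilde T,\tilde Z)$. Choose $\theta$ so that this number is at most $e^{m^2/32}$ for large $n$.

\emph{Step 2: two subspaces determined by the tuple.}
For each tuple, fix a singular value decomposition $\tilde T=\sum_{i=1}^{n'}\sigma_iu_iv_i^\top$ with $\sigma_1\le\dots\le\sigma_{n'}$. Let $p=\sigma_m$, and let $\Pi$ project onto $F=\operatorname{span}(v_1,\dots,v_m)$. If $p>0$, put $D=\sum_{i>m}\sigma_i^{-1}v_iu_i^\top$. Then
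\[
D\tilde T=I-\Pi,\qquad\|D\|_2\le1/p,\qquad\dim\ker D=M-n'+m .
\]
In this case, let $Q$ project onto the orthogonal complement of $F+D\tilde Z(\ker D)$ in $\R^{\cI}$. The bound on $M$ gives
\[
\operatorname{rank}Q\ge n'-m-(M-n'+m)\ge2n-M-4m\ge m .
\]
For a fixed tuple, $\|G_{\cJ\cI}\Pi\|_F^2$ and $\|QG_{\cI\cI}\Pi\|_F^2$ are chi-squared variables with at least $m^2$ degrees of freedom. By \eqref{eq:conc} and a union bound, with high probability all tuples satisfy
\begin{equation}\label{eq:rand}
\|G_{\cJ\cI}\Pi\|_F^2\ge m^2/2,\qquad\text{and}\qquad
\|QG_{\cI\cI}\Pi\|_F^2\ge m^2/2\ \text{ if }p>0 .
\end{equation}
Fix a $G$ with this property and with $\|G\|_2\le3\sqrt n$.

\emph{Step 3: a lower bound on $p$.}
Let $V=G_{\cJ\cI}\Pi$, and let $g$ be a standard Gaussian vector in $\R^{\cI}$. The rows of $V$ have Euclidean norm at most $3\sqrt n$, so
\[
\E\|Vg\|_1\ge\sqrt{2/\pi}\,\frac{\|V\|_F^2}{3\sqrt n}\ge\frac{m^2}{8\sqrt n}.
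\]
The function $\|Vg\|_1$ is $3n$-Lipschitz. Hence $\|Vg\|_1\ge m^2/(16\sqrt n)$ except with probability $e^{-c_1n}$, for a constant $c_1>0$.

On the other hand, $\|T\Pi\|_F\le p\sqrt n+\tau$. By \eqref{eq:sidak}, with probability at least $e^{-c_1n/2}$,
\[
\|T\Pi g\|_\infty\le\frac{2(p\sqrt n+\tau)}{\sqrt{c_1n}} .
\]
Some $g$ satisfies both estimates. Substituting $x=\Pi g$ into the first condition of \eqref{eq:hyp} gives $n\le C_1\Lambda(p\sqrt n+\tau)$. If $p\sqrt n\le\tau$, then $\Lambda\ge n/(2C_1\tau)$ and we are done. We may therefore assume that
\begin{equation}\label{eq:p}
p>0,\qquad\sqrt n/p\le2C_1\Lambda .
\end{equation}

\emph{Step 4: tilting $F$ into $\ker(DT)$.}
Let $F'$ be the intersection of $\ker(DT)$ with the span of those right singular vectors of $E$ whose singular values are at most $p$. Let $\Pi'$ project onto $F'$. Since $D$ has rank $n'-m$, and $E$ has at most $\tau^2/p^2$ singular values above $p$,
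\[
\dim F'\ge m-\tau^2/p^2 .
\]
The identity $DT=I-\Pi+DE$ gives $(I-\Pi)\Pi'=-DE\Pi'$, whose Frobenius norm is at most $\tau/p$. Consequently,
\begin{equation}\label{eq:close}
\|(I-\Pi')\Pi\|_F^2=m-\tr(\Pi\Pi')=m-\dim F'+\|(I-\Pi)\Pi'\|_F^2\le2\tau^2/p^2 .
\end{equation}
For $x\in F'$, the vector $Tx$ lies in $\ker D$, so it is orthogonal to $\tilde T(I-\Pi)x$. It follows that
\begin{equation}\label{eq:small}
\|Tx\|_2\le\|Tx-\tilde T(I-\Pi)x\|_2=\|\tilde T\Pi x+Ex\|_2\le2p\|x\|_2 .
\end{equation}

\emph{Step 5: conclusion.}
The range of $T\Pi'$ lies in $\ker D$, so $QD\tilde ZT\Pi'=0$ by the definition of $Q$. Also $Q\Pi=0$. Multiplying \eqref{eq:Z} by $QD$ on the left and by $\Pi'$ on the right therefore gives
\[
QG_{\cI\cI}\Pi'=\Lambda\,QD(Z-\tilde Z)T\Pi'-QDEG_{\cI\cI}\Pi' .
\]
By \eqref{eq:small}, the right side has Frobenius norm at most $2\tau\Lambda+3\tau\sqrt n/p$. Together with \eqref{eq:rand}, \eqref{eq:close} and \eqref{eq:p}, this yields
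\[
\frac m{\sqrt2}\le\|QG_{\cI\cI}\Pi\|_F\le2\tau\Lambda+3(1+\sqrt2)\frac{\tau\sqrt n}{p}\le(2+15C_1)\tau\Lambda .
\]
Since $m\ge\eps n/6$ for large $n$, the lemma follows.
\end{proof}

\section{Limits of state transformations}

For $\kappa>0$, consider the network
\begin{equation}\label{eq:model}
x=\operatorname{ReLU}(Ax+u+b),\quad y=x,\qquad
A=\frac{\kappa\sqrt{\pi/2}}{n}\,G,\quad b=(I-A)\one .
\end{equation}
Under \eqref{eq:typ}, the absolute row sums of $A$ are $\kappa(1+o(1))$, and $\|A\|_2\le4\kappa/\sqrt n$. In particular, for $n\ge64\kappa^2$,
\begin{equation}\label{eq:tail}
\sum_{j\ge2}\|A^j\|_\infty\le\sqrt n\sum_{j\ge2}\|A\|_2^j\le\frac{32\kappa^2}{\sqrt n}.
\end{equation}
We write $\kappa_\eps=13000/c_\eps$, with $c_\eps$ from Lemma~\ref{lem:core}.

\paragraph{Accuracy of the certificates.}
Take $U=[-\delta,\delta]^n$ with $0<\delta\le1/n$. Let $r(M)$ be the infimum of $\rad(\cP)/\delta$ over all certificates $\cP$ with $M$ rows, with $r(M)=\infty$ if there is none.

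\begin{theorem}[Accuracy after a state transformation]\label{thm:acc}
Fix $\kappa>0$ and $\eps\in(0,1]$. There is $c=c(\kappa,\eps)>0$ such that, with high probability, the network \eqref{eq:model} has the following properties:
\begin{enumerate}
\item $\rad(\cX)/\delta=1+\kappa+o(1)$ and $r(2n)=1+\kappa+o(1)$;
\item if $\kappa<1$, then $r(n)=\frac1{1-\kappa}+o(1)$, and the box given by \eqref{eq:emb} attains this value; if $\kappa\ge1$, then $r(n)$ exceeds any fixed constant;
\item $r(M)\ge1+\kappa+c$ for every $M\le(2-\eps)n$;
\item if $\kappa\ge\kappa_\eps$, then $r(M)\ge c\sqrt n$ for every $M\le(2-\eps)n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event where \eqref{eq:typ} and the conclusions of Lemmas~\ref{lem:square} and~\ref{lem:core} hold. Put $\xi=(x-\one)/\delta$ and $w=u/\delta$. When $\|\xi\|_\infty\le2\sqrt n$, all neurons are active and \eqref{eq:flow} becomes
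\begin{equation}\label{eq:lin}
\dot\xi=(A-I)\xi+w,\qquad\|w\|_\infty\le1 .
\end{equation}

Regarding part (i), we have $\cX=\one+\delta(I-A)^{-1}[-1,1]^n$. By \eqref{eq:typ} and \eqref{eq:tail}, $\|(I-A)^{-1}\|_\infty=1+\kappa+o(1)$. Every certificate contains $\cX$, and Lemma~\ref{lem:double}(ii) gives the matching upper bound because $q=O(n^{-1/2})$.

For the other parts, we first put a certificate in a normal form. Let $\cP$ have $M$ rows and radius at most $r\delta$, where $r\le\sqrt n$. In the coordinates $\xi$, it is a neighborhood of $0$ on which \eqref{eq:lin} is valid. By the symmetry of \eqref{eq:lin}, the set $K=\cP\cap(-\cP)$ is invariant. After rescaling rows, $K$ is the unit ball of $\|\cdot\|_H$ for a matrix $H$ with rows $h_1,\dots,h_M$, and $K\subseteq[-r,r]^n$.

Given $f\in\R^n$, $t\ge0$ and $\xi\in K$, apply the piecewise constant input $w(t-s)=\operatorname{sign}(e^{sA^\top}f)$ starting from $\xi$. Invariance gives
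\begin{equation}\label{eq:reach}
e^{-t}f^\top e^{tA}\xi+\int_0^te^{-s}\|e^{sA^\top}f\|_1\,ds\le\max_{\zeta\in K}f^\top\zeta .
\end{equation}
Taking $f=h_j$, $\xi=0$ and $t\to\infty$, we get
\begin{equation}\label{eq:int}
\|(I-A^\top)^{-1}h_j\|_1\le\int_0^\infty e^{-s}\|e^{sA^\top}h_j\|_1\,ds\le1 .
\end{equation}
Thus $\|h_j\|_1\le1+\|A\|_\infty$, and we have
\begin{equation}\label{eq:sand}
\|H\|_\infty\le2+\kappa,\qquad\|\xi\|_\infty\le r\|\xi\|_H\quad\text{for all }\xi .
\end{equation}

Regarding part (ii), let $M=n$ and let $r$ be bounded by a constant. Put $Z=HAH^{-1}$. Invariance on the face $h_i^\top\xi=1$ requires
\[
\|h_i\|_1+Z_{ii}+\sum_{j\ne i}|Z_{ij}|\le1 .
\]
By \eqref{eq:sand}, $\|H^{-1}\|_\infty\le r$, so $\sum_i|Z_{ii}|\le\|H\|_F\|A\|_2\|H^{-1}\|_F=O(\sqrt n)$. Summing over $i$ gives $|H|_1+|Z|_1\le n+o(n)$. Lemma~\ref{lem:square} gives $|Z|_1\ge\kappa n-o(n)$. Therefore
\[
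n=\tr(HH^{-1})\le r|H|_1\le r\,(1-\kappa+o(1))\,n .
\]
This is impossible if $\kappa\ge1$, and it gives $r\ge1/(1-\kappa)-o(1)$ if $\kappa<1$. In the latter case, the solution of \eqref{eq:emb} is $\underline x=\one-\delta\rho$ and $\overline x=\one+\delta\rho$, with $\rho=(I-\lceil A\rceil+\lfloor A\rfloor)^{-1}\one$. Since $\|\rho\|_\infty\le1/(1-\|A\|_\infty)$, this box attains the bound.

For parts (iii) and (iv), we use the following consequence of Lemma~\ref{lem:core}. Suppose that $H$ has at most $(2-\eps)n$ rows, $\|H\|_\infty\le L_1$, and $\|\cdot\|_\infty\le L_2\|\cdot\|_H$. Then
\begin{equation}\label{eq:cor}
3L_1L_2<c_\eps\sqrt n\quad\Longrightarrow\quad\|A\|_H\ge c_\eps\kappa .
\end{equation}
Indeed, $\|Gx\|_1\le3n^{3/2}\|x\|_\infty$. So \eqref{eq:hyp} holds with $\cI=\cJ=\{1,\dots,n\}$, $T=H/L_1$ and $\Lambda=\max\{\|G\|_H,3\sqrt nL_1L_2\}$. The second term in this maximum is less than $c_\eps n$, and hence $\|G\|_H\ge c_\eps n$.

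Regarding part (iii), suppose that no such $c$ exists. Along a sequence $n\to\infty$, there are then matrices in our event and certificates with $M\le(2-\eps)n$ and $r=1+\kappa+o(1)$. We will rescale the rows of $H$ so as to contradict \eqref{eq:cor}. Let $a_k$ be row $k$ of $A$. All estimates below are uniform in $k$.

First fix $t>0$ and use \eqref{eq:reach} with $f=e_k$. By \eqref{eq:typ} and \eqref{eq:tail}, the integral equals
\[
\int_0^te^{-s}(1+s\kappa)\,ds+o(1)=1+\kappa-e^{-t}(1+\kappa+t\kappa)+o(1).
\]
Hence $\xi_k+t(A\xi)_k\le1+\kappa+t\kappa+o(1)$ on $K$, and so $(A\xi)_k\le\kappa+2(1+\kappa)/t+o(1)$. Since $t$ is arbitrary and $K$ is symmetric, \eqref{eq:HB} gives
\[
A=YH,\qquad\|Y\|_\infty\le\kappa+o(1).
\]

Next, define $\beta_k=\sum_j|Y_{kj}|\,\|A^\top h_j\|_1$ and, for $s\ge0$,
\[
\psi_k(s)=\sum_j|Y_{kj}|\,\|h_j+sA^\top h_j\|_1-\|a_k\|_1+s\|A^2\|_\infty .
\]
We have $\sum_jY_{kj}(h_j+sA^\top h_j)=a_k+sA^\top a_k$, so $\psi_k\ge0$ by the triangle inequality. By \eqref{eq:sand}, we also have $\psi_k(s)\ge s\beta_k-C_2$ for a constant $C_2=C_2(\kappa)>0$. Moreover,
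\[
\int_0^\infty e^{-s}\|e^{sA}-I-sA\|_\infty\,ds\le\sum_{j\ge2}\|A^j\|_\infty=o(1),
\]
so \eqref{eq:int} gives $\int_0^\infty e^{-s}\psi_k(s)\,ds\le\|Y\|_\infty-\|a_k\|_1+o(1)\le o(1)$. If $\beta_k>0$, the same integral is at least
\[
\int_0^\infty e^{-s}\max\{0,s\beta_k-C_2\}\,ds=\beta_ke^{-C_2/\beta_k}.
\]
It follows that $\beta:=\max\{1/\log n,\beta_1,\dots,\beta_n\}$ tends to zero.

Finally, call $j$ \emph{long} if $\|A^\top h_j\|_1>\beta^{1/2}$. Then $\sum_{j\text{ long}}|Y_{kj}|\le\beta^{1/2}$. Obtain $H'$ from $H$ by multiplying the long rows by $\beta^{1/4}$. If $\|\xi\|_{H'}\le1$, then
\[
\|\xi\|_\infty\le r\beta^{-1/4},\qquad
\|A\xi\|_\infty\le\|Y\|_\infty+\beta^{1/2}\beta^{-1/4}=O(1).
\]
For long $j$, the second estimate gives $\beta^{1/4}|h_j^\top A\xi|=O(\beta^{1/4})$. For all other $j$, the first gives $|h_j^\top A\xi|\le r\beta^{1/4}$. Thus $\|A\|_{H'}=o(1)$. This contradicts \eqref{eq:cor} with $L_1=2+\kappa$ and $L_2=r\beta^{-1/4}=O(\log^{1/4}n)$.

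Regarding part (iv), take $c\le1$ so small that $3(2+\kappa)c<c_\eps$ and $32\kappa^2(2+\kappa)c\le1$. Suppose that some certificate has $r\le c\sqrt n$. Invariance with $w=0$ gives $\|e^A\|_H\le e$. By \eqref{eq:tail} and \eqref{eq:sand},
\[
\|e^A-I-A\|_H\le(2+\kappa)\,r\,\|e^A-I-A\|_\infty\le1 .
\]
Hence $\|A\|_H\le e+2<c_\eps\kappa$, which contradicts \eqref{eq:cor}.
\end{proof}

\begin{remark}
\begin{enumerate}[nosep]
\item Part (ii) covers transformations tailored to both the weights and the input box, used with the tightest decomposition function.
\item The proof also gives a statement about linear systems. A centrally symmetric robustly invariant polytope for \eqref{eq:lin} with asymptotically minimal radius needs $(4-o(1))n$ facets, and $4n$ facets suffice.
\item The theorem concerns one certificate for the whole state, as in reachability analysis or when the implicit layer feeds another layer. A single coordinate is easier: for $\kappa<1$, adding the row $a_k$ to $H=I$ allows an asymptotically exact bound on $x_k$. The theorem also places no limit on methods that do not produce an invariant polytope.
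\end{enumerate}
\end{remark}

\paragraph{The contraction hypothesis.}
We now drop all requirements on accuracy. Call a $C^1$ immersion $h:\R^n\to\R^M$ \emph{admissible} if $\|h(x(t))-h(x'(t))\|_\infty$ is nonincreasing for any two trajectories of \eqref{eq:flow} with the same constant input $u\in\R^n$. The hypothesis $\mu_{\infty,[\eta]^{-1}}(A)<1$ of \cite{JADBC} makes the diagonal map $h(x)=(x_i/\eta_i)_i$ admissible.

\begin{theorem}[Contraction after a state transformation]\label{thm:con}
Fix $\eps\in(0,1]$. With high probability, the following hold for the network \eqref{eq:model}, simultaneously for all $\kappa>0$:
\begin{enumerate}
\item if $\kappa\le n^{1/4}/5$, then there is a linear admissible map with $M=2n$, in whose coordinates $\ON(\cdot,u)$ is a $\frac45$-contraction;
\item if $\kappa\ge\kappa_\eps$, then there is no admissible map with $M\le(2-\eps)n$.
\end{enumerate}
In particular, if $\kappa\to\infty$ and $\kappa\le n^{1/4}/5$, the least admissible dimension is $(2-o(1))n$.
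\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:double}(i), since $q\le16\kappa^2/\sqrt n\le16/25$.

Regarding part (ii), let $h$ be admissible and let $H=h'(0)$ be its Jacobian at the origin. Below, $\Theta$ ranges over diagonal matrices with entries in $\{0,1\}$. For $\sigma>0$, the point $x_\sigma=\sigma\Theta\one$ is an equilibrium for the input $u=\sigma(2\Theta-I)\one-Ax_\sigma-b$. Near this point, the dynamics are affine with matrix $\Theta A-I$. Comparing the equilibrium with nearby trajectories gives $\|h'(x_\sigma)e^{t(\Theta A-I)}v\|_\infty\le\|h'(x_\sigma)v\|_\infty$ for all $v$. Letting $\sigma\to0$ yields
\begin{equation}\label{eq:semi}
\|e^{t\Theta A}\|_H\le e^t\qquad\text{for all $t\ge0$ and all $\Theta$.}
\end{equation}
This property persists when $\kappa$ is decreased. We may therefore assume that $\kappa=\kappa_\eps$.

We first show that $\lambda:=\max_\Theta\|\Theta A\|_H$ is at most $6000$. Let $\|x\|_H\le1$, and choose $k$ with $|(Ax)_k|=\|Ax\|_\infty$. For every $l$, the vector $(e_le_l^\top A)(e_ke_k^\top A)x=A_{lk}(Ax)_ke_l$ has norm at most $\lambda^2$. Since $|A_{lk}|\ge n^{-4}$, we get $\|e_l\|_H\|Ax\|_\infty\le n^4\lambda^2$. Thus, for $X=\Theta A$ and large $n$,
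\[
\|X^{12}x\|_H\le\max_l\|e_l\|_H\,\|X^{12}x\|_1
\le\max_l\|e_l\|_H\;n\|A\|_2^{11}\|Ax\|_\infty
\le n^5\|A\|_2^{11}\lambda^2\le\lambda^2 .
\]
Suppose that $\lambda\ge1$, and put $t=\lambda^{-1/6}$. By \eqref{eq:semi} and Taylor's formula, the degree $11$ Taylor polynomial of $s\mapsto e^{sX}$ has norm at most $e(1+t^{12}\lambda^2)=2e$ on $[0,t]$. Markov's inequality states that a real polynomial $P$ of degree at most $d$ satisfies $|P'(0)|\le(2d^2/t)\max_{[0,t]}|P|$. Applied through linear functionals, it gives $\|X\|_H\le484e\,\lambda^{1/6}$. Maximizing over $\Theta$ gives $\lambda\le(484e)^{6/5}<6000$.

Put $\Lambda=12000\,n/\kappa$. Every diagonal sign matrix is a difference of two matrices $\Theta$, so
\begin{equation}\label{eq:solid}
\|\Theta G\|_H\le\Lambda,\qquad|H|\,|Gx|\le\Lambda\|x\|_H\one\quad\text{for all }x .
\end{equation}
Let $s$ maximize $\prod_ks_k$ over the compact convex set $S=\{v\ge0:|H|v\le\one\}$. Then $s>0$, and first-order optimality gives $\sum_kv_k/s_k\le n$ for all $v\in S$. Let $\cJ$ index the $m=\lfloor\eps n/5\rfloor$ smallest entries of $s$, let $\cI$ be its complement, and let $s_*=\max_{k\in\cJ}s_k$. Let $T$ consist of the columns of $s_*H$ indexed by $\cI$.

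Since $s_k\ge s_*$ on $\cI$, we have $\|T\|_\infty\le1$. For $x$ supported on $\cI$, the second inequality in \eqref{eq:solid} gives
\[
\|G_{\cJ\cI}x\|_1\le s_*\sum_k\frac{|(Gx)_k|}{s_k}\le s_*n\Lambda\|x\|_H=n\Lambda\|Tx\|_\infty .
\]
The first inequality in \eqref{eq:solid}, with $\Theta$ the indicator of $\cI$, gives $\|TG_{\cI\cI}x\|_\infty\le\Lambda\|Tx\|_\infty$. Lemma~\ref{lem:core} now yields $12000/\kappa\ge c_\eps$. This contradicts $\kappa=13000/c_\eps$.
\end{proof}

\begin{remark}
For $\kappa\le\sqrt n/5$, we have $\|A\|_2\le4/5$. The network \eqref{eq:model} is then a monotone operator network in the sense of \cite{WK}, and it contracts in the Euclidean norm. Theorem~\ref{thm:con} shows that no smooth change of coordinates on $\R^n$ extends the $\ell_\infty$-contraction hypothesis to all such networks.
\end{remark}

\section{Theoretical comparisons}

The table collects the certified amplification factors for \eqref{eq:model}, up to terms $o(1)$. Here $n\le M\le(2-\eps)n$.
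\begin{center}
\begin{tabular}{lcc}
\hline
Method & $\kappa<1$ & $\kappa\ge\kappa_\eps$\\
\hline
Embedded network \cite{JADBC} & $1/(1-\kappa)$ & not applicable\\
Best change of basis & $1/(1-\kappa)$ & $\Omega(\sqrt n)$\\
Best certificate with $M$ rows & at least $1+\kappa+c$ & $\Omega(\sqrt n)$\\
Doubled state $(x,Ax)$ & $1+\kappa$ & $1+\kappa$\\
Exact range & $1+\kappa$ & $1+\kappa$\\
\hline
\end{tabular}
\end{center}
For $\kappa=0.9$, for instance, the best change of basis certifies a factor of $10$ in the limit, while the doubled state certifies the true factor $1.9$.

\subsection{A simple example}

Theorem~\ref{thm:con}(ii) cannot be deduced from the row sums and the spectral norm of $A$ alone. Let $n=2d$, let $O$ be a $d\times d$ orthogonal matrix with entries $\pm d^{-1/2}$, and set
\[
A=\frac{\kappa}{\sqrt d}\begin{bmatrix}0&O\\O&0\end{bmatrix},\qquad
H=\begin{bmatrix}I&0\\0&d^{-1/4}O\end{bmatrix}.
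\]
As in the Gaussian model, the absolute row sums equal $\kappa$ and $\|A\|_2=O(\kappa/\sqrt n)$. The hypothesis of \cite{JADBC} requires $\kappa<1$. However, the computation in Lemma~\ref{lem:double}(i) gives $\|\Theta A\|_H\le\kappa d^{-1/4}$ for every diagonal $\Theta$ with entries in $[0,1]$. For these structured weights, a change of basis is admissible for all $\kappa<d^{1/4}$.

\subsection{Partial doubling}

The constant $\kappa_\eps$ must diverge as $\eps\to0$. In \eqref{eq:model}, fix $\kappa<1/\eps$, let $\cJ$ be the first $\lceil\eps n\rceil$ indices, and let $\cI$ be the rest. The norm
\[
\max\big\{\|x_\cJ\|_\infty,\ n^{1/4}\|x_\cI\|_\infty,\ 2n^{1/4}\|(Ax)_\cI\|_\infty\big\}
\]
has at most $(2-\eps)n$ rows. With high probability, every row of $A_{\cJ\cJ}$ has $\ell_1$-norm $\eps\kappa+o(1)$. If $x$ has norm at most one, the three terms for $\Theta Ax$ are then at most $\eps\kappa+o(1)$, $1/2$ and $2n^{1/4}q=o(1)$. So the network contracts in this norm, and Theorem~\ref{thm:con}(ii) fails if $\kappa_\eps$ is replaced by any constant below $1/\eps$.

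\section{Conclusions}

For the Gaussian networks studied here, no change of basis asymptotically improves the radius of the mixed monotone box. Asymptotically exact certificates require the dimension to double, and so does any gain beyond a constant factor in the contraction hypothesis. Doubling is sufficient for both. Our results are asymptotic, and we have not optimized the constants that depend on $\eps$. Two questions remain open: (i) the limiting value of $r(\lfloor\alpha n\rfloor)$ for $1<\alpha<2$, and (ii) whether $1/\eps$ is the correct order of the contraction threshold with $(2-\eps)n$ coordinates.

\end{document}
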